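\documentclass[12pt]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Efficiency of R-Estimation Relative to Least Squares\\ with Right-Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the Hodges--Lehmann and Chernoff--Savage efficiency bounds hold when a censored-data R-estimator is compared with the Buckley--James estimator. We first show that they do not. For every score function, the worst-case relative efficiency is zero, even under arbitrarily light censoring. We then show that the Chernoff--Savage bound is restored whenever the error distribution is comparable with the normal in van Zwet's skewness order or in his kurtosis order. This class includes the errors of the Weibull, generalized gamma, log-logistic and log-$t$ failure time models. For such errors, normal scores give a generalized variance no larger than that of the Buckley--James estimator, for any number of covariates and any covariate-dependent censoring with sufficient follow-up. Equality occurs only for normal errors. The proof rests on a likelihood ratio ordering induced by censoring and on a Chebyshev inequality for determinants.
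\end{abstract}

\section{Introduction}

The usual case for fitting a linear model by ranks rests on two inequalities. Hodges and Lehmann (1956) proved that the asymptotic efficiency of Wilcoxon scores relative to least squares is never below $0.864$. Chernoff and Savage (1958) proved that the efficiency of normal scores is never below $1$. Both bounds apply to the R-estimators of Jure\v{c}kov\'a (1971) and Jaeckel (1972). Versions are also known for serial and multivariate problems; see Hallin and Paindaveine (2008) and the review in Hallin et al.\ (2013).

With right-censored log failure times, the linear model becomes the accelerated failure time (AFT) model. Satten et al.\ (2026) recently defined an R-estimator for this model by replacing the unobserved rank score of each censored residual with its conditional mean under the Kaplan--Meier estimator. Buckley and James (1979) obtain censored-data least squares by imputing the residual itself in the same way. The two sides of the classical comparison thus have censored versions built by one rule, and it is natural to ask whether the two inequalities still hold between them.

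The relevant variance formulas are well established. Pitman efficacies of the rank tests of Prentice (1978) and their relatives are given by Gill (1980), Leurgans (1984) and Cuzick (1985). Tsiatis (1990) and Ritov (1990) treat estimation, and Ritov places the Buckley--James estimator among the weighted logrank estimators. Meng et al.\ (2026) use such formulas to compare logrank, restricted mean and average hazard tests. These formulas give the efficiency for a specified error distribution and censoring mechanism. We know of no bound relative to the Buckley--James estimator that is uniform in both. The closest results concern uncensored data, for which van Zwet (1964) and Cap\'era\`a (1988) showed that relative efficiencies of rank tests are monotone in suitable orderings of the error distribution.

In this paper we show that neither bound survives censoring without a restriction on the errors, and that no positive constant can replace them. We then prove a Chernoff--Savage theorem, uniform in the censoring mechanism and the covariate distribution, for all errors comparable with the normal in one of van Zwet's two orders. Section \ref{sec:notation} sets out notation. Section \ref{sec:ls} states these results and shows that two natural strengthenings are false. Section \ref{sec:general} gives the underlying comparison theorem for general scores, with consequences for the Wilcoxon and Gehan estimators. Section \ref{sec:examples} verifies the shape condition for common models, and Section \ref{sec:discuss} contains a discussion. Proofs are in the Appendix.

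\section{Notation}
\label{sec:notation}

Let $Y^*=X^T\beta_0+\epsilon$, where $X$ is a bounded $p$-vector with mean $\mu_X$ and positive definite covariance matrix $\Sigma_X$. We observe independent copies of $X$, $Y=\min(Y^*,\log C^*)$ and $\Delta=1\{Y^*\le\log C^*\}$. The error $\epsilon$ is independent of $(X,C^*)$ and has distribution function $F=1-S$. Put $C_0=\log C^*-X^T\beta_0\in(-\infty,\infty]$. We call the joint law of $(X,C_0)$ the \emph{design}; censoring may depend on $X$ in any way. The design enters through
\[
\cV(u)=P\{C_0\ge u\}\Var(X\mid C_0\ge u),\qquad V(v)=\cV(F^{-1}(v)),\quad 0<v<1 .
\]
Except in Remark \ref{rem:followup}, we assume sufficient follow-up, in the sense that
\begin{equation}\label{eq:followup}
\cV(u)\ne0\quad\text{for every real }u .
\end{equation}
This holds, for example, if the support of $C^*$ given $X$ is unbounded.

Let $\mathcal F$ be the class of distributions with a positive, absolutely continuous density on $\mathbb R$ and finite Fisher information for location. For $F\in\mathcal F$ with density $f$, define
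\[
J_F(v)=f(F^{-1}(v)),\qquad \ell_F(v)=\frac{J_F(v)}{1-v},\qquad a_F(v)=-J_F'(v).
\]
Here $\ell_F$ is the hazard on the quantile scale, $a_F$ is the optimal score, and $J_F(0+)=J_F(1-)=0$.

A \emph{score} is a nonconstant function $a\in L^2(0,1)$. It is called \emph{increasing} if it is nondecreasing and locally absolutely continuous. Its weight function is
\begin{equation}\label{eq:weight}
w_a(v)=\frac1{1-v}\int_v^1a(x)\,dx-a(v),\qquad\text{with}\quad \int_0^1w_a^2=\int_0^1a^2-\Bigl(\int_0^1a\Bigr)^2;
\end{equation}
see Ritov and Wellner (1988) or Efron and Johnstone (1990) for the identity. We write $w_F=w_{a_F}$, so that $w_F=J_F'+J_F/(1-v)=(1-v)\ell_F'$.

Let $\widehat F_\beta$ be the self-consistent estimator computed from the residuals $e_i=Y_i-X_i^T\beta$. The R-estimator of Satten et al.\ (2026) is an approximate root of $\sum_i\widehat{\mathcal R}_i^{(a)}(X_i-\bar X)$. The imputed score $\widehat{\mathcal R}^{(a)}_i$ is the average of $a$ over $[\widehat F_\beta(e_i-),\widehat F_\beta(e_i)]$ if $\Delta_i=1$, and over $[\widehat F_\beta(e_i),1]$ if $\Delta_i=0$. This estimator corresponds to the weighted logrank estimator with limiting weight $w_a(F(\cdot))$. In terms of the symmetric matrices
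\[
\ip ab=\int_0^1w_a(v)w_b(v)V(v)\,dv ,
\]
its estimating function has variance $\Sigma_a$ and slope $\Xi_a$, and its asymptotic precision matrix is $\cI_a$, where
\begin{equation}\label{eq:sandwich}
\Sigma_a=\ip aa,\qquad \Xi_a=\ip{a_F}a,\qquad \cI_a=\Xi_a\Sigma_a^{-1}\Xi_a .
\end{equation}
The same formulas define $\cI_w$ for any limiting weight $w$ in place of $w_a$. The Wilcoxon score is $a_W(v)=v$ and the normal score is $a_N=\Phi^{-1}$. When $F$ has finite variance, the Buckley--James estimator corresponds to $a_{BJ}=F^{-1}$. Its weight at $v=F(u)$ is the mean residual life $m(u)=E(\epsilon-u\mid\epsilon>u)$. We use the subscripts $N$ and $BJ$ for the corresponding matrices.

Conditions under which $\cI_a^{-1}$ is the limiting covariance of $\sqrt n(\widehat\beta-\beta_0)$ are given by Tsiatis (1990), Ritov (1990) and Ying (1993). Lai and Ying (1991, 1992) treat the Buckley--James estimator and unbounded scores, with modifications or restrictions in the tails. We do not rederive these limit laws. Our theorems concern the matrices \eqref{eq:sandwich} and need only the assumptions stated here.

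Relative efficiency is measured by the ratio of generalized variances,
\[
\eff(a,b)=\left(\frac{\det\cI_a}{\det\cI_b}\right)^{1/p}.
\]
If $p=1$, or if $C_0$ is independent of $X$, then $\cI_a=\eff(a,b)\,\cI_b$, and $\eff(a,b)$ is the ordinary variance ratio for every contrast. For increasing scores we also define
\[
\rho(a,b)=\left\{\frac{(\det\ip ab)^2}{\det\ip aa\,\det\ip bb}\right\}^{1/p}.
\]
This is the geometric mean of the squared canonical correlations between the two estimating functions, so $\rho\le1$. The Loewner order is denoted by $\preceq$.

\section{Efficiency Relative to Least Squares}
\label{sec:ls}

\subsection{Review: the uncensored case}
\label{sec:review}

Write $\epsilon=h(Z)$, where $Z$ is standard normal and $h=F^{-1}\circ\Phi$. Without censoring, $V\equiv\Sigma_X$ and
\[
\eff(a_N,a_{BJ})=\Var\{h(Z)\}\,[E\{1/h'(Z)\}]^2\ \ge\ [E\{h'(Z)\}\,E\{1/h'(Z)\}]^2\ \ge\ 1 .
\]
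The first inequality is Cauchy--Schwarz, because $E\{h'(Z)\}=\Cov\{Z,h(Z)\}$, and the second is Jensen's. This is essentially the argument of Gastwirth and Wolff (1968). It uses the fact that the least squares slope is $\Sigma_X$ for every $F$.

\subsection{Failure of the classical bounds under censoring}

With censoring, Lemma \ref{lem:slope} in the Appendix gives
\begin{equation}\label{eq:BJslope}
\Xi_{BJ}=\int\cV(u)\,dF(u)+\int f(u)\,m(u)\,\{-d\cV(u)\}.
\end{equation}
The second term is nonnegative definite and has no uncensored counterpart. It is large when subjects are censored near a mode of $f$ that is followed by a long gap. The next result exploits this term using the normal mixtures
\[
F_L=\Bigl(1-\frac2L\Bigr)N(-L^2,L^2)+\frac1L\,N(0,1)+\frac1L\,N(L^3,1),\qquad L>2 ,
\]
where the second argument of $N(\cdot,\cdot)$ is the variance.

\begin{thm}\label{thm:fail}
Let $F=F_L$ and let $L\to\infty$.
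\begin{enumerate}
\item[(i)] Fix any score $a$ and any design with $P\{C_0<\infty\mid X\}>0$ almost surely. Then $P\{\Delta=0\}\to0$ and $\cI_a\preceq o(1)\,\cI_{BJ}$. In particular, $\eff(a,a_{BJ})\to0$.
\item[(ii)] Fix the law of $X$ and $\theta\in(0,1)$, and let $P\{C_0\ge u\mid X\}=S(u)^\theta$. Then $\cI_w\preceq o(1)\,\cI_{BJ}$ for every fixed weight $w$ with $0<\int_0^1w^2(v)(1-v)^\theta dv<\infty$.
\end{enumerate}
\end{thm}

By part (i), the constants $0.864$ and $1$ both become $0$, and the loss affects every contrast. Part (ii) shows that adapting the weight to the censoring does not help. It concerns the model of Koziol and Green (1976), in which the censored fraction $\theta/(1+\theta)$ can be any number in $(0,1/2)$. In that model the joint law of the covariates, residual ranks and censoring indicators at $\beta_0$ does not depend on $F$. A weight computed from these quantities therefore has a limit that is free of $F$ on the quantile scale. One example is the Gehan weight, for which $w(v)=(1-v)^{1+\theta}$.

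\subsection{A Chernoff--Savage theorem for right-censored data}

We say that $F$ is \emph{comparable with the normal} if $h=F^{-1}\circ\Phi$ satisfies one of the following conditions:
\begin{enumerate}
\item[(S)] $h$ is convex on $\mathbb R$, or concave on $\mathbb R$;
\item[(K)] $F$ is symmetric, and $h$ is convex on $[0,\infty)$ or concave on $[0,\infty)$.
\end{enumerate}
These are comparisons in the two orders of van Zwet (1964). Under (S), $F$ is skewed to the right or to the left relative to the normal. Under (K), it has heavier or lighter tails. Neither condition limits the size of the departure from normality.

\begin{thm}\label{thm:CS}
Let $F\in\mathcal F$ have finite variance and be comparable with the normal. Then, for every $p$ and every design,
\[
\eff(a_N,a_{BJ})\ \ge\ \frac1{\rho(a_N,a_{BJ})}\ \ge\ 1 .
\]
Moreover, $\eff(a_N,a_{BJ})=1$ if and only if $F$ is normal.
\end{thm}

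The case $p=1$ shows why shape matters. The proof constructs a pair of random variables $Z_1\le Z_2$, whose law depends only on $V$, such that
\begin{equation}\label{eq:pair}
\eff(a_N,a_{BJ})=\frac1{\rho(a_N,a_{BJ})}\left[\frac{E\{1/h'(Z_1)\}\,E\{h'(Z_2)\}}{E\{h'(Z_2)/h'(Z_1)\}}\right]^2 .
\end{equation}
Without censoring $Z_1=Z_2$, and we recover Section \ref{sec:review}. With censoring, $1/h'(Z_1)$ and $h'(Z_2)$ can be positively correlated. However, for every design, $(Z_1,Z_2)$ is positively quadrant dependent, and so is $(|Z_1|,|Z_2|)$. These two facts handle (S) and (K), respectively. For $p>1$ the matrices $V(v)$ need not commute, and we need both a stronger form of this dependence and a determinant inequality.

\subsection{Sharpness of the result}

One might hope that log-concavity could replace the shape condition, or that the conclusion holds for each contrast. Neither is true.

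\begin{thm}\label{thm:sharp}
\begin{enumerate}
\item[(i)] There is a design with $p=1$ such that, for every $\delta>0$, some smooth symmetric density with $\sup|(\log f)''+1|<\delta$ has $\eff(a_N,a_{BJ})<1$.
\item[(ii)] For the extreme value distribution $F(u)=1-\exp(-e^u)$, which satisfies (S), there is a design with $p=2$ for which $\cI_{BJ}\preceq\cI_N$ fails.
\end{enumerate}
\end{thm}

\section{Extending the Comparison to General Scores}
\label{sec:general}

Theorem \ref{thm:CS} is a special case of a comparison in which the normal is replaced by a general log-concave reference distribution. The result extends uncensored comparisons of the kind given by van Zwet (1964) and Cap\'era\`a (1988) to arbitrary designs.

\begin{thm}\label{thm:general}
Let $F\in\mathcal F$ be the error distribution and let $a$ be an increasing score. Let $F_0\in\mathcal F$ be such that $a_0=a_{F_0}$ is an increasing score with $a_0'>0$. Put
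\[
\xi=J_F/J_{F_0},\qquad \eta=a'/a_0' ,
\]
and suppose that either
\begin{enumerate}
\item[(i)] $\xi$ and $\eta$ are monotone on $(0,1)$; or
\item[(ii)] $J_{F_0}$, $\xi$ and $\eta$ are symmetric about $1/2$, and $\xi$ and $\eta$ are monotone on $[1/2,1)$.
\end{enumerate}
If $\xi$ and $\eta$ are monotone in opposite directions, then $\eff(a_0,a)\ge1/\rho(a_0,a)\ge1$ for every design. If they are monotone in the same direction, then $\eff(a,a_0)\ge\rho(a_0,a)$ for every design.
\end{thm}

For the Wilcoxon score, this yields the following substitute for the Hodges--Lehmann bound.

\begin{thm}\label{thm:wilcoxon}
Let $F\in\mathcal F$ be symmetric with finite variance, and let the design be arbitrary.
\begin{enumerate}
\item[(i)] If $h$ is convex on $[0,\infty)$, then $\eff(a_W,a_{BJ})\ge\rho(a_N,a_W)$, with equality when $F$ is normal.
\item[(ii)] If $J_F(v)/\{v(1-v)\}$ is nonincreasing on $[1/2,1)$, as it is for logistic and Laplace errors, then $\eff(a_W,a_{BJ})\ge1$.
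\end{enumerate}
\end{thm}

The bound in (i) depends on $F$ and the design only through $V$. It equals $3/\pi$ when there is no censoring.

\begin{remark}\upshape
Lemma \ref{lem:slope} shows that $\Xi_a$ is positive definite for every increasing score, every $F\in\mathcal F$ and every design. The positive definiteness assumed in Section 3.2.3 of Satten et al.\ (2026) is therefore automatic in this setting.
\end{remark}

\begin{remark}\label{rem:followup}\upshape
Theorem \ref{thm:general} does not use \eqref{eq:followup}. If $C_0$ has a finite upper endpoint $u^*$, the self-consistent estimator places its remaining mass there in the limit, and the Buckley--James score becomes $\min(F^{-1},u^*)$. With $F_0=\Phi$ this gives $\eta(v)=h'(\Phi^{-1}(v))1\{v<F(u^*)\}$, which is still nonincreasing if $h$ is concave. For such errors, including those of the Weibull and gamma models, the inequalities of Theorem \ref{thm:CS} also hold under limited follow-up.
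\end{remark}

\begin{remark}\label{rem:gehan}\upshape
The Gehan estimator of Fygenson and Ritov (1994) has limiting weight $(1-v)G(v)$, where $G(v)=P\{C_0\ge F^{-1}(v)\}$. If $\ell_F$ is convex, the Wilcoxon R-estimator has efficiency at least $1$ relative to the Gehan estimator under every design; see Appendix \ref{app:cor}.
\end{remark}

\section{Examples}
\label{sec:examples}

The shape condition can be checked from the density, without computing quantiles.

\begin{thm}\label{thm:criterion}
Let $f$ be a positive, twice continuously differentiable density, and put $\kappa=\max\{-(\log f)'',0\}$.
\begin{enumerate}
\item[(i)] If $\kappa$ is nondecreasing (nonincreasing) on $\mathbb R$, then $h$ is concave (convex) on $\mathbb R$.
\item[(ii)] If $f$ is even and $\kappa$ is nonincreasing (nondecreasing) on $[0,\infty)$, then $h$ is convex (concave) on $[0,\infty)$.
\end{enumerate}
\end{thm}

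Table \ref{tab:examples} lists some consequences. Comparability is preserved by changes of location, scale and sign. The first row, together with the normal, therefore covers the whole generalized gamma family of Prentice (1974). The Laplace distribution also satisfies (K), since in that case $h'=\phi/(1-\Phi)$ is increasing on $[0,\infty)$.

\begin{table}[h]
\centering
\begin{tabular}{lllc}
\toprule
Failure time model & $f(u)$, up to a constant & $\kappa(u)$ & Condition\\
\midrule
Generalized gamma (Weibull if $k=1$) & $\exp(ku-e^u)$ & $e^u$ & (S)\\
Generalized $F_{k,k}$ (log-logistic if $k=1$) & $e^{ku}(1+e^u)^{-2k}$ & $\frac k2\operatorname{sech}^2\frac u2$ & (K)\\
Log-$t_\nu$, $\nu>2$ & $(\nu+u^2)^{-(\nu+1)/2}$ & $\frac{(\nu+1)(\nu-u^2)_+}{(\nu+u^2)^2}$ & (K)\\
\bottomrule
\end{tabular}
\caption{Error distributions to which Theorem \ref{thm:CS} applies.}
\label{tab:examples}
\end{table}

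The results also explain several rankings in the simulations of Satten et al.\ (2026). Their errors are extreme value, so $\ell_F(v)\propto-\log(1-v)$. Up to affine transformations, the generalized $F$ scores with parameters $(1,k)$ and $(k,1)$ are $-(1-v)^{1/k}$ and $v^{1/k}$. When $F_0$ is the $(1,k)$ distribution,
\[
\xi(v)\propto\frac{-\log(1-v)}{1-(1-v)^{1/k}}
\]
is increasing. Theorem \ref{thm:general} with $k=10$ shows that the $(1,10)$ score is at least as efficient as the Wilcoxon score. With $k=1$ it shows that the Wilcoxon score is at least as efficient as the $(10,1)$ score. Since $\ell_F$ is convex, the Wilcoxon estimator is also at least as efficient as the Gehan estimator. These three rankings, observed under one censoring distribution, thus hold in generalized variance under every design.

\section{Discussion}
\label{sec:discuss}

With uncensored data, normal scores can replace least squares at no asymptotic cost, whatever the error distribution. With censored data this guarantee requires an assumption on the errors. A qualitative assumption on skewness or kurtosis suffices, and nothing beyond sufficient follow-up need then be known about the censoring. For Weibull and gamma errors, limited follow-up is also allowed.

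Theorem \ref{thm:fail} is a worst-case statement. Its error distributions are extreme, and very large samples may be needed before the asymptotic variances describe them. It also does not apply to procedures that estimate the optimal score from the residual values.

Comparability with the normal is a sufficient condition, and we have not characterized all errors for which normal scores dominate under every design. In particular, the results do not settle the case of contaminated normal errors, or of generalized $F$ errors with unequal finite degrees of freedom.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Buckley, J. and James, I. (1979). Linear regression with censored data. \emph{Biometrika} 66, 429--436.
\item Cap\'era\`a, P. (1988). Tail ordering and asymptotic efficiency of rank tests. \emph{Ann. Statist.} 16, 470--478.
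\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.
\item Cuzick, J. (1985). Asymptotic properties of censored linear rank tests. \emph{Ann. Statist.} 13, 133--141.
\item Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18, 38--62.
\item Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 732--746.
\item Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. \emph{Ann. Math. Statist.} 39, 2128--2130.
\item Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.
\item Hallin, M. and Paindaveine, D. (2008). Chernoff--Savage and Hodges--Lehmann results for Wilks' test of multivariate independence. arXiv:0805.2305.
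\item Hallin, M., Swan, Y. and Verdebout, T. (2013). On Hodges and Lehmann's ``$6/\pi$ result''. arXiv:1304.1390.
\item Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27, 324--335.
\item Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.
\item Jure\v{c}kov\'a, J. (1971). Nonparametric estimate of regression coefficients. \emph{Ann. Math. Statist.} 42, 1328--1338.
\item Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.
\item Koziol, J. A. and Green, S. B. (1976). A Cram\'er--von Mises statistic for randomly censored data. \emph{Biometrika} 63, 465--474.
\item Lai, T. L. and Ying, Z. (1991). Large sample theory of a modified Buckley--James estimator for regression analysis with censored data. \emph{Ann. Statist.} 19, 1370--1402.
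\item Lai, T. L. and Ying, Z. (1992). Linear rank statistics in regression analysis with censored or truncated data. \emph{J. Multivariate Anal.} 40, 13--45.
\item Leurgans, S. (1984). Asymptotic behavior of two-sample rank tests in the presence of random censoring. \emph{Ann. Statist.} 12, 572--589.
\item Meng, X., Tian, L. and Uno, H. (2026). A cosine-projection framework for choosing among Cox HR, D-RMST, and average-hazard tests in survival trials. arXiv:2610.15149.
\item Prentice, R. L. (1974). A log gamma model and its maximum likelihood estimation. \emph{Biometrika} 61, 539--544.
\item Prentice, R. L. (1978). Linear rank tests with right censored data. \emph{Biometrika} 65, 167--179.
\item Ritov, Y. (1990). Estimation in a linear regression model with censored data. \emph{Ann. Statist.} 18, 303--328.
\item Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80, 191--219.
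\item Satten, G. A., Li, M., Zhao, N. and Strawderman, R. L. (2026). R-estimation with right-censored data. arXiv:2601.06685.
\item Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18, 354--372.
\item van Zwet, W. R. (1964). \emph{Convex Transformations of Random Variables}. Mathematical Centre Tracts 7, Amsterdam.
\item Ying, Z. (1993). A large sample study of rank estimation for censored regression data. \emph{Ann. Statist.} 21, 76--99.
\end{list}}

\appendix
\section{Appendix}

We first record two general lemmas. For any vector $c$,
\[
c^T\cV(u)c=\min_{x\in\mathbb R}E\bigl[1\{C_0\ge u\}(c^TX-x)^2\bigr].
\]
Hence $V$ is nonincreasing in the Loewner order. It is also left-continuous, with $V(0+)=\Sigma_X$. We can therefore write $V(v)=M([v,1])$, where $M$ is a measure on $(0,1]$ with nonnegative definite matrix values and total mass $\Sigma_X$.

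\begin{lem}\label{lem:slope}
Let $H\in\mathcal F$ and let $a$ be an increasing score. For $0<t\le1$, put
\[
k_t(H,a)=\int_0^1\ell_H(v\wedge t)\,(1-v)\,a'(v)\,dv .
\]
Then $k_t(H,a)$ is positive and bounded in $t$, and $\ip{a_H}a=\int k_t(H,a)\,M(dt)$. In particular, $\ip{a_H}a$ is positive definite.
\end{lem}

\noindent{\sc Proof:}
We have $(1-v)w_a(v)=\int_v^1(1-x)a'(x)\,dx\ge0$ and $w_H=(1-v)\ell_H'$. Since $w_Hw_a$ is integrable and $\ell_H(0+)=0$, Fubini's theorem gives
\[
\int_0^tw_Hw_a\,dv=\int_0^1(1-x)a'(x)\int_0^{x\wedge t}\ell_H'(v)\,dv\,dx=k_t(H,a).
\]
Boundedness follows from Cauchy--Schwarz, and positivity from the definition of $k_t$. Integrating with respect to $M$ completes the proof. \hfill$\square$

\medskip
For $H=F$ and $a=F^{-1}$ we have $a'=1/J_F$. Thus $k_t=t+J_F(t)w_a(t)$ for $t<1$ and $k_1=1$, which gives \eqref{eq:BJslope}. Also, $\ip aa$ is positive definite for every increasing score, because $w_a$ is positive and $V$ is positive definite near $0$.

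The next lemma is a determinant form of Chebyshev's association inequality. The double integral in its proof parallels the familiar covariance formula for linear statistics of a determinantal projection process.

\begin{lem}\label{lem:det}
Let $M$ be any finite measure with nonnegative definite matrix values. For $i,j\in\{0,1\}$, let $k_{ij}$ be integrable real functions such that each $K_{ij}=\int k_{ij}\,dM$ is positive definite. Define
\[
\delta(s,t)=k_{00}(s)k_{11}(t)+k_{11}(s)k_{00}(t)-k_{10}(s)k_{01}(t)-k_{01}(s)k_{10}(t).
\]
If $\delta\le0$ everywhere, then $\det K_{00}\det K_{11}\le\det K_{10}\det K_{01}$. If $\delta\ge0$ everywhere, the reverse inequality holds.
\end{lem}

\noindent{\sc Proof:}
For $x,y\in[0,1]$, let
\[
k=(1-x)(1-y)k_{00}+x(1-y)k_{10}+(1-x)y\,k_{01}+xy\,k_{11},\qquad K=\int k\,dM .
\]
The matrix $K$ is positive definite. With subscripts $x$ and $y$ denoting derivatives,
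\[
\partial_x\partial_y\log\det K=\tr(K^{-1}KK^{-1}K_{xy})-\tr(K^{-1}K_xK^{-1}K_y).
\]
Write $M(dt)=\dot M(t)\,\nu(dt)$ with $\nu=\tr M$, and put $\zeta(s,t)=\tr\{K^{-1}\dot M(s)K^{-1}\dot M(t)\}$. This kernel is symmetric. It is nonnegative because it is the trace of a product of two nonnegative definite matrices. Symmetrizing in $(s,t)$ gives
\[
\partial_x\partial_y\log\det K=\frac12\iint\{k(s)k_{xy}(t)+k_{xy}(s)k(t)-k_x(s)k_y(t)-k_y(s)k_x(t)\}\,\zeta(s,t)\,\nu(ds)\nu(dt).
\]
The expression in braces is $\det\{N(s)+N(t)\}-\det N(s)-\det N(t)$, where
\[
N=\begin{pmatrix}k&k_y\\k_x&k_{xy}\end{pmatrix}
=\begin{pmatrix}1-x&x\\-1&1\end{pmatrix}
\begin{pmatrix}k_{00}&k_{01}\\k_{10}&k_{11}\end{pmatrix}
\begin{pmatrix}1-y&-1\\y&1\end{pmatrix}.
\]
Both outer factors have determinant $1$, so this expression equals $\delta(s,t)$ for all $x$ and $y$. Integrating over $(x,y)\in[0,1]^2$ gives the result. \hfill$\square$

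\subsection{Proof of Theorem \ref{thm:fail}}

In part (i), put $\theta=0$ and $w=w_a$. In both parts we then have $V(v)\preceq(1-v)^\theta\Sigma_X$. Below, $c$ and $C$ denote positive constants that do not depend on $L$. For large $L$, the definition of $F_L$ gives
\begin{gather*}
1/L\le S(0)\le S(-L)\le3/L,\qquad f(-L)\le\phi(L-1),\\
E(\epsilon_+)\le2L^2,\qquad E(\epsilon_-^2)\le2L^4,\qquad E(\epsilon^2)\le2L^5 .
\end{gather*}
In part (i), it follows that $P\{\Delta=0\}\le P\{C_0<-L\}+3/L\to0$.

\medskip\noindent\emph{The rank estimator.}
For a mixture $f=\sum\pi_jf_j$, Cauchy--Schwarz gives $f'^2/f\le\sum\pi_jf_j'^2/f_j$. Hence, by \eqref{eq:weight},
\[
\int_0^1w_F^2=\int\frac{f'^2}{f}\le\frac1{L^2}+\frac2L\le\frac3L .
\]
Let $v_1=F(-L)$. Since $w_F^2=J_F'^2+\{J_F^2/(1-v)\}'$,
\[
\int_0^{v_1}w_F^2=\int_{-\infty}^{-L}\frac{f'^2}{f}+\frac{f(-L)^2}{S(-L)}\le\frac2{L^2}.
\]
Here the first mixture component contributes at most $L^{-2}$ to the integral, and all other terms are exponentially small. Splitting at $v_1$ and applying Cauchy--Schwarz,
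\[
\int_0^1|ww_F|(1-v)^\theta dv\le\frac{\sqrt2}L\Bigl\{\int_0^1w^2(1-v)^\theta dv\Bigr\}^{1/2}
+\Bigl(\frac3L\Bigr)^{(1+\theta)/2}\Bigl\{\int_{v_1}^1w^2(1-v)^\theta dv\Bigr\}^{1/2}.
\]
Because $\theta<1$ and $v_1\to1$, the slope matrix is $o(L^{-(1+\theta)/2})$. In part (ii) the variance matrix is fixed and positive definite. In part (i) it tends to $(\int w^2)\Sigma_X$, because $F^{-1}(v)\to-\infty$ for every $v<1$. Thus $\cI_w=o(L^{-1-\theta})$ in both parts.

\medskip\noindent\emph{The Buckley--James variance.}
Write $F^{-1}=Q_+-Q_-$ in terms of its positive and negative parts. By \eqref{eq:weight}, $\int w_{Q_-}^2\le2L^4$ and $\int w_{Q_+}^2\le2L^5$. For $v\le F(0)$ we have $w_{Q_+}(v)=E(\epsilon_+)/(1-v)$. Splitting at $F(0)$ gives
\[
\int_0^1w_{Q_+}^2(1-v)^\theta dv\le\frac{4L^4S(0)^{\theta-1}}{1-\theta}+2L^5\Bigl(\frac3L\Bigr)^\theta .
\]
Therefore $\Sigma_{BJ}\preceq CL^{5-\theta}I_p$.

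\medskip\noindent\emph{The Buckley--James slope.}
Fix $r>0$. For $|u|\le r$ and large $L$,
\[
f(u)\ge\frac{\phi(r)}L,\qquad S(u)\le\frac3L,\qquad m(u)=\frac{E(\epsilon-u)_+}{S(u)}\ge\frac{L^3-r}{3}.
\]
By \eqref{eq:BJslope}, $\Xi_{BJ}\succeq cL^2\{\cV(-r)-\cV(r)\}$.

In part (i), $\cV(-r)\to\Sigma_X$ as $r\to\infty$. Also $\Sigma_X-\cV(r)\succeq E[1\{C_0<r\}(X-\mu_X)(X-\mu_X)^T]$, and the right side increases to a positive definite matrix. We may therefore fix $r$ so that $\cV(-r)-\cV(r)$ is positive definite. In part (ii),
\[
\cV(-r)-\cV(r)=\theta\,\Sigma_X\int_{-r}^rS^{\theta-1}f\,du\succeq cL^{-\theta}I_p .
\]
In both parts $\Xi_{BJ}\succeq cL^{2-\theta}I_p$. Hence $\cI_{BJ}\succeq cL^{-1-\theta}I_p$, and the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:general}}
\label{app:general}

Write $J_0=J_{F_0}$ and $\ell_0=\ell_{F_0}$. The function $J_0$ is concave, and $\ell_0$ is nondecreasing because $(1-v)\ell_0'=w_{a_0}>0$. With the convention $\ell_0(1)=\infty$, define
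\[
g_t(v)=(1-v)\,\ell_0(v\wedge t)=\min\{J_0(v),\ \ell_0(t)(1-v)\},\qquad 0<v<1,\quad 0<t\le1 .
\]
Let $P_t$ be the probability measure on $(0,1)$ proportional to $g_t(v)a_0'(v)\,dv$, and let $E_t$ denote expectation for $U\sim P_t$. Put
\[
k_{00}(t)=k_t(F_0,a_0),\quad k_{10}(t)=k_t(F,a_0),\quad k_{01}(t)=k_t(F_0,a),\quad k_{11}(t)=k_t(F,a).
\]
Since $\ell_F=\xi\ell_0$ and $a'=\eta a_0'$,
\begin{equation}\label{eq:kij}
k_{ij}(t)=k_{00}(t)\,E_t\{\xi(U\wedge t)^i\,\eta(U)^j\}.
\end{equation}
By Lemma \ref{lem:slope}, these expectations are finite, and the matrices $K_{00}=\ip{a_0}{a_0}$, $K_{10}=\ip{a_F}{a_0}$, $K_{01}=\ip{a_0}a$ and $K_{11}=\ip{a_F}a$ are positive definite with $K_{ij}=\int k_{ij}\,dM$. The definitions of $\eff$ and $\rho$ give
\begin{equation}\label{eq:crossratio}
\{\rho(a_0,a)\,\eff(a_0,a)\}^{p/2}=\frac{\det K_{10}\det K_{01}}{\det K_{00}\det K_{11}} .
\end{equation}
For independent $U\sim P_s$ and $U'\sim P_t$, the function $\delta$ of Lemma \ref{lem:det} is
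\begin{equation}\label{eq:delta}
\delta(s,t)=k_{00}(s)k_{00}(t)\,E\bigl[\{\xi(U\wedge s)-\xi(U'\wedge t)\}\{\eta(U)-\eta(U')\}\bigr].
\end{equation}
No monotonicity of $\xi$ or $\eta$ has been used so far.

Let $\psi(v)=v$ in case (i) and $\psi(v)=\max(v,1-v)$ in case (ii), so that $\xi$ and $\eta$ are monotone functions of $\psi$. The following lemma determines the sign of \eqref{eq:delta}. It is essential that $s$ and $t$ may differ, in either order.

\begin{lem}\label{lem:order}
Let $D$ be a nonempty proper subset of $(0,1)$ of the form $\{\psi<b\}$ or $\{\psi\le b\}$. For all $s,t\in(0,1]$, the law of $\psi(U)$ under $P_s$ given $U\wedge s\notin D$ is stochastically at least as large as its law under $P_t$ given $U\wedge t\in D$, provided that both conditioning events have positive probability.
\end{lem}

\noindent{\sc Proof:}
Let $q_1$ and $q_0$ be unnormalized densities of the first and second laws with respect to $a_0'(y)\,dy$. It suffices to show that $q_1/q_0$ is nondecreasing, with the value $\infty$ allowed.

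\medskip\noindent\emph{Case (i).}
Here $D$ is an interval with endpoints $0$ and $b$. The first conditioning event requires $s\notin D$, and then $q_1(y)=g_s(y)1\{y>b\}$. If $t\in D$, then $q_0=g_t$. Otherwise $q_0(y)=g_t(y)1\{y<b\}$. The ratio is $0$ on $(0,b)$. On $(b,1)$ it is either $\ell_0(y\wedge s)/\ell_0(t)$ or $\infty$. It is therefore nondecreasing.

\medskip\noindent\emph{Case (ii).}
Here $D$ is an interval with endpoints $1-b$ and $b$. Since $a_0'$ is symmetric, $\psi(U)$ has unnormalized density $\widetilde g_t(y)=g_t(y)+g_t(1-y)$ on $[1/2,1)$ under $P_t$. By symmetry of $J_0$, we have $g_t(1-y)=\min\{J_0(y),\ell_0(t)y\}$. We use two facts.
\begin{enumerate}
\item[(a)] The functions $g_t(y)/(1-y)=\min\{\ell_0(y),\ell_0(t)\}$ and $g_t(1-y)/(1-y)=\min\{\ell_0(y),\ell_0(t)y/(1-y)\}$ are nondecreasing in $y$.
\item[(b)] The continuous function $\widetilde g_t$ is nonincreasing on $[1/2,1)$. If $t\le1/2$, it is constant on $[1/2,1-t]$.
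\end{enumerate}
Fact (a) is immediate. For (b), note that $J_0$, and hence $g_t$, is nonincreasing on $[1/2,1)$. For $y\ge1-t$ we have $\widetilde g_t(y)=g_t(y)+J_0(y)$. For $1/2\le y\le1-t$ we have $\widetilde g_t(y)=\ell_0(t)(1-y)+\ell_0(t)y=\ell_0(t)$.

The two densities depend on the positions of $s$ and $t$ relative to $D$, as follows. The point $1$ counts as lying to the right of $D$. If $t$ lies to the left of $D$, the second conditioning event is empty.
\begin{center}
\begin{tabular}{cllll}
\toprule
Density & Position & Conditioning event (a.s.) & $1/2<y<b$ & $b<y<1$\\
\midrule
$q_1$ & $s$ left of $D$ & sure event & $\widetilde g_s(y)=\ell_0(s)$ & $\widetilde g_s(y)$\\
$q_1$ & $s\in D$ & $U<1-b$ & $0$ & $g_s(1-y)$\\
$q_1$ & $s$ right of $D$ & $U\notin D$ & $0$ & $\widetilde g_s(y)$\\
\midrule
$q_0$ & $t\in D$ & $U>1-b$ & $\widetilde g_t(y)$ & $\ell_0(t)(1-y)$\\
$q_0$ & $t$ right of $D$ & $U\in D$ & $\widetilde g_t(y)$ & $0$\\
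\bottomrule
\end{tabular}
\end{center}
On $(1/2,b)$, fact (b) shows that $q_1$ is constant and that $q_0$ is positive and nonincreasing. At $b$, any jump of $q_1$ is upward and any jump of $q_0$ is downward. On $(b,1)$, the ratio is either $\infty$ or, by fact (a), nondecreasing. Thus $q_1/q_0$ is nondecreasing in every case. \hfill$\square$

\medskip
To finish the proof of the theorem, suppose first that $\eta$ is nondecreasing in $\psi$. Let $A=\{U\wedge s\notin D\}$ and $A'=\{U'\wedge t\notin D\}$. By independence and Lemma \ref{lem:order},
\begin{align*}
E\bigl[(1_A-1_{A'})\{\eta(U)-\eta(U')\}\bigr]
={}&P(A)P(A'^c)\bigl[E\{\eta(U)\mid A\}-E\{\eta(U')\mid A'^c\}\bigr]\\
&+P(A^c)P(A')\bigl[E\{\eta(U')\mid A'\}-E\{\eta(U)\mid A^c\}\bigr]\ \ge\ 0,
\end{align*}
where terms with a zero coefficient are omitted.

Now write $\xi=\int_0^\infty1\{\xi>c\}\,dc$. If $\xi$ is nondecreasing in $\psi$, each nontrivial set $\{\xi>c\}$ is the complement of a set $D$ as in the lemma. Integration over $c$, which is justified by the finiteness of \eqref{eq:kij}, shows that $\delta\ge0$. If $\xi$ is nonincreasing in $\psi$, each nontrivial set $\{\xi>c\}$ is itself such a set $D$, and the sign is reversed. The sign is also reversed when $\eta$ is nonincreasing in $\psi$. Hence $\delta\ge0$ when the two directions agree, and $\delta\le0$ when they are opposite. Lemma \ref{lem:det} and \eqref{eq:crossratio} give the two bounds on $\eff$.

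Finally, put $B=K_{00}^{-1}K_{01}$. Then
\begin{equation}\label{eq:schur}
\ip aa-K_{01}K_{00}^{-1}K_{01}=\int_0^1(w_aI_p-w_{a_0}B)^TV\,(w_aI_p-w_{a_0}B)\,dv\succeq0 .
\end{equation}
Taking determinants gives $\rho(a_0,a)\le1$. \hfill$\square$

\subsection{Proofs of Theorems \ref{thm:CS} and \ref{thm:wilcoxon} and Remark \ref{rem:gehan}}
\label{app:cor}

\emph{Theorem \ref{thm:CS}.}
Take $F_0=\Phi$ and $a=F^{-1}$. Then $a_0=a_N$, $a_0'=1/J_0$ and $a'=1/J_F$, so
\[
\eta(v)=h'(\Phi^{-1}(v)),\qquad \xi=1/\eta .
\]
Conditions (S) and (K) give cases (i) and (ii) of Theorem \ref{thm:general}, with opposite directions of monotonicity. This proves the inequalities.

If $\eff(a_N,a_{BJ})=1$, then $\rho=1$. The two positive definite matrices on the left of \eqref{eq:schur} are then ordered and have equal determinants, so they are equal. It follows that $V(w_aI_p-w_{a_0}B)=0$ almost everywhere. By \eqref{eq:followup}, $w_a/w_{a_0}$ is an eigenvalue of $B$ almost everywhere. This ratio is continuous, so it is constant. By \eqref{eq:weight}, $F^{-1}$ is then an affine function of $\Phi^{-1}$, and $F$ is normal. The converse is immediate.

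When $p=1$, draw $t$ from the law proportional to $k_{00}(t)M(dt)$ and then draw $U\sim P_t$. Set $Z_1=\Phi^{-1}(U\wedge t)$ and $Z_2=\Phi^{-1}(U)$. Equations \eqref{eq:kij} and \eqref{eq:crossratio} give \eqref{eq:pair} for every $F\in\mathcal F$ with finite variance. \hfill$\square$

\medskip\noindent\emph{Theorem \ref{thm:wilcoxon}.}
For (i), take $F_0=\Phi$ and $a=a_W$. Both $\xi=1/(h'\circ\Phi^{-1})$ and $\eta=\phi\circ\Phi^{-1}$ are symmetric and nonincreasing on $[1/2,1)$. Hence $\eff(a_W,a_N)\ge\rho(a_N,a_W)$, and we multiply this by the inequality $\eff(a_N,a_{BJ})\ge1$. For normal $F$, $\xi$ is constant and both steps are equalities.

For (ii), take $F_0$ logistic, so that $J_0(v)=v(1-v)$ and $a_0=2a_W-1$, and take $a=F^{-1}$. On $[1/2,1)$, $\xi$ is nonincreasing, and so is $J_F=\xi J_0$. Thus $\eta=1/(2J_F)$ is nondecreasing there, and Theorem \ref{thm:general} applies. \hfill$\square$

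\medskip\noindent\emph{Remark \ref{rem:gehan}.}
If $\ell_F$ is convex, its right derivative $\ell_F'$ is nondecreasing. It is also positive, because $\ell_F>0=\ell_F(0+)$. Apply Lemma \ref{lem:det} to the measure $(1-v)^2V(v)\,dv$ and the positive functions $k_{ij}=(\ell_F')^iG^j$. Then
\[
\delta(s,t)=\{\ell_F'(s)-\ell_F'(t)\}\{G(s)-G(t)\}\le0 .
\]
Identities \eqref{eq:crossratio} and \eqref{eq:schur} hold with the weights $1-v$ and $(1-v)G(v)$ in place of $w_{a_0}$ and $w_a$, and the claim follows. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}

\emph{Part (i).}
Let $\Sigma_X=1$, and let $C_0$ be independent of $X$ with $P\{C_0=0\}=P\{C_0=\infty\}=1/2$. For every $F$ symmetric about $0$, the measure $M$ puts mass $1/2$ at each of $1/2$ and $1$. The law of $(Z_1,Z_2)$ is therefore the same for all such $F$.

Let $\chi$ be smooth, even and compactly supported, and put $h(z)=z+\tau\int_0^z\chi$. For small $\tau$, $h(Z)$ has a smooth symmetric density, and $(\log f)''\to-1$ uniformly as $\tau\to0$. Write $a_{BJ}=a_N+\tau\widetilde a$, where $|\widetilde a|\le\|\chi\|_1$. By \eqref{eq:weight}, $\ip{\widetilde a}{\widetilde a}\le\|\chi\|_1^2$ and $\ip{a_N}{a_N}\ge1/2$. Hence
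\[
\frac1{\rho(a_N,a_{BJ})}=1+\tau^2\,\frac{\ip{a_N}{a_N}\ip{\widetilde a}{\widetilde a}-\ip{a_N}{\widetilde a}^2}{\ip{a_N}{a_N+\tau\widetilde a}^2}\le1+2\tau^2\|\chi\|_1^2+O(|\tau|^3).
\]
Expanding the other factor in \eqref{eq:pair} gives
\[
\eff(a_N,a_{BJ})\le1+2\tau^2\,\Gamma(\chi)+O(|\tau|^3),\qquad \Gamma(\chi)=\Cov\{\chi(Z_1),\chi(Z_2)\}+\|\chi\|_1^2 .
\]
It remains to find $\chi$ with $\Gamma(\chi)<0$.

The event $\{Z_1=0\}$ has probability strictly between $0$ and $1$. Given this event, $|Z_2|$ has density proportional to $1-\Phi$. Given its complement, $|Z_2|$ has density proportional to $\phi$. These laws differ, so some smooth, even, compactly supported $\chi_0$ has $\gamma=\Cov[1\{Z_1=0\},\chi_0(Z_2)]\ne0$. Let $\chi_1$ be smooth, even and compactly supported with $\chi_1(0)=1$, and put $\chi(z)=\chi_0(z)+c\,\chi_1(z/\sigma)$. Since $Z_2$ has no atom, bounded convergence gives $\Gamma(\chi)\to\Gamma(\chi_0)+c\gamma$ as $\sigma\downarrow0$. Choose $c\in\mathbb R$ to make this limit negative, then take $\sigma$ small, and finally take $\tau$ small.

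\medskip\noindent\emph{Part (ii).}
For the extreme value distribution, $w_F\equiv1$. As $v\downarrow0$, $w_{a_N}(v)\sim\{2\log(1/v)\}^{1/2}$ and $w_{a_{BJ}}(v)\sim\log(1/v)$. For either weight it follows that $t^{-1}\int_0^tw^k\sim w(t)^k$ as $t\downarrow0$, for $k=1,2$.

For $j=1,2,3$, put $x_j=(1,j^{-2})^T$ and $t_j=\exp(-j^2L)$. Let $X$ take each of the values $\pm x_j$ with probability $c_L/(2t_j)$, where $c_L$ is a normalizing constant. Let $C_0=F^{-1}(t_j)$ when $X=\pm x_j$. Then $V(v)=c_L\sum_jt_j^{-1}1\{v\le t_j\}x_jx_j^T$. As $L\to\infty$,
\[
c_L^{-1}\cI_a\to\Bigl(\sum_j\omega_jx_jx_j^T\Bigr)\Bigl(\sum_j\omega_j^2x_jx_j^T\Bigr)^{-1}\Bigl(\sum_j\omega_jx_jx_j^T\Bigr),
\]
with $\omega_j=j$ for $a_N$ and $\omega_j=j^2$ for $a_{BJ}$.

The $(1,1)$ entry of the limit is the squared length of the projection of $(1,1,1)$ onto the span of $(\omega_j)_j$ and $(\omega_jj^{-2})_j$. For $a_{BJ}$ this entry is $3$. For $a_N$ it is less than $3$, since an equation $c_1j+c_2/j=1$ cannot hold at three values of $j$. Hence $(\cI_N)_{11}<(\cI_{BJ})_{11}$ for some large $L$. Finally, replace $C_0$ by $\infty$ with a small probability, independently of everything else. This ensures \eqref{eq:followup} and, by continuity, preserves the strict inequality. \hfill$\square$

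\subsection{Proof of Theorem \ref{thm:criterion}}

We use a sign-change argument of the usual kind (Karlin, 1968). Let $T=h^{-1}=\Phi^{-1}\circ F$. For an affine function $l$ with slope $\sigma>0$, put
\[
R=F-\Phi\circ l,\qquad d=\log f-\log(\sigma\,\phi\circ l).
\]
Then $R$ has the sign of $T-l$ and vanishes at $\pm\infty$. Also, $R'$ has the sign of $d$, and $d''$ has the sign of $\sigma^2-\kappa$. We say that a function shows a sign pattern if it takes those strict signs at an increasing sequence of points.

For (i), let $\kappa$ be nondecreasing and suppose that $T$ is not convex. Raising a suitable chord of $T$ slightly gives an $l$ for which $R$ shows $(-,+,-)$. By the mean value theorem, $d$ shows $(-,+,-,+)$, and so $d''$ shows $(-,+)$. This contradicts the monotonicity of $\kappa$. Thus $T$ is convex and $h$ is concave.

For (ii), let $\kappa$ be nonincreasing on $[0,\infty)$ and suppose that $T$ is not concave there. Lowering a suitable chord gives an $l$ for which $R$ shows $(+,-,+)$ on $[0,\infty)$. Then $d$ shows $(-,+,-)$ on $(0,\infty)$. If $l(0)>0$, then $R(0)<0$, so $d$ shows $(+,-,+,-)$ and $d'$ shows $(-,+,-)$ on $(0,\infty)$. If $l(0)\le0$, then $d'(0)=\sigma l(0)\le0$ and $d'$ shows $(+,-)$ on $(0,\infty)$. In either case $d''$ shows $(+,-)$ on $(0,\infty)$, which contradicts the monotonicity of $\kappa$. Thus $T$ is concave and $h$ is convex on $[0,\infty)$.

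The parenthetical statements follow by reversing all signs. \hfill$\square$

\end{document}
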